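# On the Finite-Horizon Performance of Rankings in Cultural Markets with Social Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a trial-offer market without social influence, ranking the products by quality loses at most a factor $\alpha$ in expected purchases, where $\alpha$ bounds the ratio between the visibilities of two positions. With social influence, the quality ranking and the myopic performance ranking are both known to be optimal in the limit. We ask what remains of the factor $\alpha$ when such a market serves only $T$ participants.

We fix $\alpha>1$, let each purchase add one to the appeal of a product, and assume that $T$ and the market parameters are known. In the worst case over all markets, the quality ranking loses a factor $\Theta((T/\log T)^{1-1/\alpha})$, and no non-adaptive policy achieves a smaller order. The performance ranking loses $T^{1-1/\alpha^2}$, up to logarithmic factors. This is the worst exponent that any policy can have, and it is worse than that of a random ranking. In contrast, a randomized policy that reorders the list once loses only $O(\log T)$. No bounded number of reorderings achieves a smaller order.

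Social influence thus moves $\alpha$ into the exponent, and a single reordering removes the polynomial loss.

## 1 Introduction

A cultural market that displays its sales turns every purchase into an advertisement. The list shown to one participant therefore affects what all later participants buy. Salganik, Dodds, and Watts [9] demonstrated the strength of this feedback in the MusicLab experiments. Krumme et al. [7] reproduced their data with a model in which a participant first tries a product and then decides whether to buy it.

Two ranking policies for this model have received most of the attention. The *performance ranking* of Abeliuk et al. [1] maximizes the probability of a purchase at each step. The *quality ranking*, analyzed by Van Hentenryck, Abeliuk, Berbeglia, and Berbeglia [11], sorts the products by quality. When qualities are distinct, both lead to a monopoly of the best product and are asymptotically optimal [2, 11].

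The paper [11] also makes two comparisons with the optimum that involve no limit. Without social influence, the quality ranking is an $\alpha$-approximation, where $\alpha$ is the ratio of the largest visibility to the smallest. With social influence, an example with two participants shows that the performance ranking can be about 3% worse than the quality ranking. This suggests a question: *does the factor $\alpha$ survive social influence, and how large can the 3% become?*

We answer it by comparing each policy with the optimal policy for $T$ participants. For fixed $\alpha>1$ and known parameters, the worst-case ratios are as follows.

| Policy | Worst-case ratio |
|---|---|
| Performance ranking, popularity ranking, worst possible policy | $T^{1-1/\alpha^2}$, up to logarithmic factors |
| Quality ranking, random ranking, best non-adaptive policy | $\Theta((T/\log T)^{1-1/\alpha})$ |
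| Best policy with at most $R$ reorderings, for any fixed $R\ge1$ | $\Theta(\log T)$ |

The logarithmic guarantee is attained by an explicit randomized policy that solves one assignment problem. The second row also determines the adaptivity gap of the problem, in the sense of Dean, Goemans, and Vondrák [6]. The worst markets depend on $T$ and have total appeal of order $T/\log T$, so these results are consistent with asymptotic optimality in each fixed market.

The closest earlier work on finite horizons is by Altszyler et al. [3]. They solve a differential-equation approximation for two products and find that a loss in quality must be offset by an exponential gain in appeal. The same exponential growth drives our lower bounds. Maldonado et al. [8] and Zhu, Cheung, and Xie [12] extend the limit theory to nonlinear signals and heterogeneous participants. Tennenholtz et al. [10] bound the additive regret of a quality ranker in a different model, where the effect of popularity saturates. To our knowledge, no approximation ratio against the optimal finite-horizon policy was known for the model of [11]. Our proofs use the embedding of urns in branching processes due to Athreya and Karlin [4].

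Section 2 recalls the model, and Section 3 describes the policies, including the new one. Section 4 states the results and Section 5 discusses them. The proofs follow the references.

## 2 Trial-Offer Markets

We use the model of [11]. Each of $n$ products has an *appeal* $A_i>0$ and a *quality* $q_i\in[0,1]$, and some quality is positive. Position $p$ of the list has *visibility* $v_p$. Only ratios of visibilities matter, and we speak of an *$\alpha$-market* when
$$\alpha\ge v_1\ge\dots\ge v_n\ge1 .$$
A ranking $\sigma$ places product $i$ in position $\sigma_i$.

**Dynamic Market.** Let $d_{i,k}$ be the number of purchases of product $i$ by the first $k$ participants. Put $a_{i,k}=A_i+d_{i,k}$ and $D_k=\sum_i d_{i,k}$. We drop the index $k$ for current values. A participant who is shown $\sigma$ tries product $i$ with probability
$$p_i=\frac{v_{\sigma_i}a_i}{\sum_j v_{\sigma_j}a_j},$$
and then buys it with probability $q_i$.

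**Worst-Case Ratio.** A *policy* $\pi$ chooses each ranking using the market parameters, the horizon $T$, the history, and possibly randomization. Its value is $U(\pi)=\mathbb E[D_T]$. The optimal value $U^*$ is given by the dynamic program of [11]. We study
$$\rho_T(\pi)=\sup\frac{U^*}{U(\pi)},$$
where the supremum ranges over all $\alpha$-markets with any number of products.

**Notation.** Throughout, $\alpha>1$ is fixed and $T$ is sufficiently large in terms of $\alpha$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We write
$$L=\log_2T,\qquad M=\sum_iA_i,\qquad x_i=\frac{q_iT}{M}.$$
For a set $V$ of products, $A(V)$ is its total appeal and $U^*(V)$ is its expected number of purchases under a fixed optimal policy.

## 3 Ranking Policies

Four policies are compared in [11]. Q-rank sorts the products by decreasing quality. D-rank, the popularity ranking, sorts them by decreasing number of purchases. P-rank, the performance ranking, maximizes $\sum_ip_iq_i$ at every step. Rand-rank draws a fresh uniform ranking at every step. Ties may be broken arbitrarily.

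A policy is *non-adaptive* if it chooses its whole sequence of rankings, possibly at random, before the market opens. Q-rank and Rand-rank are non-adaptive. A policy uses at most $R$ *reorderings* if the displayed ranking changes at most $R$ times in every run.

We add a fifth policy, the *switch ranking* S-rank, which uses at most one reordering.

1. Draw $X$ from the powers of two in $[1,6\alpha L]$, with probability proportional to $X$. Put $\theta=XM/T$ and
$$H=\{i:q_i\ge\theta\},\qquad J=\{i:q_i<\theta\},\qquad V=\{i:\theta\le q_i<2\theta\}.$$
2. Place $H$ at the top of the list, in order of quality. Place $J$ below it in order of *increasing* appeal, and let $S=\sum_{j\in J}v_{\sigma_j}A_j$. If $J$ is empty, keep this ranking to the end.
3. Otherwise, before each participant, toss a coin with success probability $\theta/(\theta+\sum_jv_{\sigma_j}a_j)$. At the first success, permute the products of $H$ so as to maximize
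$$\sum_{i\in V}d_i\exp(q_iv_{\sigma_i}T/S),$$
and keep the resulting ranking to the end.

The maximization is an assignment problem. Informally, step 2 makes the poor products divert as little attention as possible, and step 3 gives the best positions to good products that have started to sell. We write $\pi_X$ for the policy with a given value of $X$.

## 4 The Finite-Horizon Properties of the Rankings

The following intuition may help. While the initial appeals dominate the purchases, a product with a small share of the trials grows exponentially. Its exponent over the horizon lies between $x_i/\alpha$ and $\alpha x_i$, depending on the rankings. The quality ranking secures about $x_i$. The optimal policy may reach $\alpha x_i$, while the performance ranking may get only $x_i/\alpha$.

**What Every Policy Achieves.** We first show that the choice of policy matters most for products with $1\le x_i\le6\alpha L$. The first lemma turns purchase rates into a lower bound on sales.

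**Lemma 4.1.** *Fix a history of $k_0$ steps, an integer $h\le T-k_0$, and numbers $B\ge1$ and $r_i\ge0$. Suppose that at each of the next $h$ steps, as long as fewer than $B$ new purchases have been made, each product $i$ is purchased with conditional probability at least $r_ia_i$. Then the number $N$ of purchases in these steps satisfies*
$$\mathbb E\min\{B,N\}\ge\frac13\min\Big\{B,\ \sum_ia_{i,k_0}\min\{B,(1+r_i)^h-1\}\Big\}.$$

The second lemma says that rankings have little effect on first purchases.

**Lemma 4.2.** *Let $H$ be any set of products and let $\pi,\pi'$ be any two policies. The probability that $\pi'$ sells a product of $H$ within $T$ steps is at most $2\alpha^2$ times the probability that $\pi$ does so within $\lceil T/2\rceil$ steps.*

**Lemma 4.3.** *The value $U$ of any policy satisfies:*

*(a) $\sum_iA_i\min\{1,x_i\}\le6\alpha U$;*

*(b) $U^*(\{i:x_i\le X\})\le C\min\{e^{\alpha X},1+XM\}\,U$ for every $X\ge1$;*

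*(c) $U^*(\{i:x_i\ge6\alpha L\})\le CL\,U$.*

**Dynamic Performance of the Quality Ranking.** The next theorem is the counterpart, under social influence, of the static bound of [11].

**Theorem 4.4 (Dynamic Performance Bound).** *Let $\beta=1/\alpha$ if $\pi$ is Q-rank or Rand-rank, and let $\beta=1/\alpha^2$ for any other policy. In every $\alpha$-market,*
$$U^*\le C\big(L^3+\min\{M,T/L\}^{1-\beta}\big)\,U(\pi).$$

In particular, a polynomial loss requires a polynomially large total appeal. In the worst case the bound for the quality ranking is tight, and it cannot be improved without observing the sales.

**Theorem 4.5 (Non-Adaptive Policies).** *There is an $\alpha$-market in which every non-adaptive policy $\pi$ satisfies $U^*\ge c\,(T/L)^{1-1/\alpha}U(\pi)$. Consequently, Q-rank and Rand-rank both have $\rho_T=\Theta((T/\log T)^{1-1/\alpha})$.*

**The Cost of Myopia.** The performance ranking may give the top position to a mediocre product of large appeal. The best product then suffers twice: it loses visibility, and its main competitor gains it. Three products suffice, as in the example of [11].

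**Theorem 4.6.** *There is an $\alpha$-market with three products in which*
$$U(\text{Q-rank})\ge\frac{c}{L^2}\Big(\frac TL\Big)^{1-1/\alpha^2}\max\{U(\text{P-rank}),U(\text{D-rank})\}.$$

By Theorem 4.4, the worst-case ratios of the performance and popularity rankings are therefore within a factor $O(\log^2T)$ of the largest that any policy can have.

**The Benefits of a Single Reordering.** We now turn to the main positive result. Its key step is that $\pi_X$ competes with the optimal policy on one band of qualities.

**Lemma 4.7.** *For every power of two $X\in[1,6\alpha L]$,*
$$U^*(\{i:X\le x_i<2X\})\le CX\,U(\pi_X).$$

**Theorem 4.8 (One Reordering).** *In every $\alpha$-market, $U^*\le CL\,U(\text{S-rank})$.*

No fixed number of reorderings improves the order of this guarantee.

**Theorem 4.9.** *For every $R\ge1$ there is a constant $c_R>0$, depending only on $\alpha$ and $R$, with the following property. For all $T$ sufficiently large in terms of $\alpha$ and $R$, there is an $\alpha$-market in which every policy $\pi$ with at most $R$ reorderings satisfies $U^*\ge c_RL\,U(\pi)$.*

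## 5 Discussion

Asymptotic optimality does not distinguish the quality ranking from the performance ranking. Their worst-case ratios do. For $\alpha=4$, the value used in the simulations of [11], the exponents are $3/4$ and $15/16$. Three conclusions follow.

- The static factor $\alpha$ does not survive social influence, because a constant error in a growth rate becomes a polynomial error in sales.
- The recommendation of [11], to prefer the quality ranking to the performance ranking, has a worst-case justification. By the same measure, even a random ranking is polynomially better than myopic optimization.
- Reordering often is less important than anticipating growth. P-rank may reorder at every step and has the worst exponent, whereas S-rank reorders once and has a logarithmic ratio.

These are worst-case statements. The lower bounds use specially chosen visibilities and make no prediction about the MusicLab settings, and we have not optimized the constants. We leave open the exact logarithmic factor for P-rank and D-rank. We also leave open whether a polynomial-time policy can have a ratio bounded in terms of $\alpha$ alone. By Theorem 4.9, such a policy would need an unbounded number of reorderings.

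## Proofs

**Elementary bounds.** Under any ranking,
$$\frac{q_ia_i}{\alpha(M+D)}\le q_ip_i\le q_i\min\Big\{1,\frac{\alpha a_i}{M}\Big\}.\tag{1}$$
Iterating the upper bound gives
$$U^*(\{i\})\le A_i(e^{\alpha x_i}-1).\tag{2}$$
A participant buys from a set with probability at most the largest quality in that set. Hence
$$U^*(\{i:x_i\le X\})\le XM.\tag{3}$$

**Continuous time.** Following [4], give each product an independent process indexed by its own *exposure* $s\ge0$. The appeal of product $i$ generates trials at rate $A_i$, and each purchase of $i$ generates further trials at rate 1. Each trial is a purchase with probability $q_i$.

We call the purchases generated directly by the appeal *seeds*. They form a Poisson process of rate $q_iA_i$. Any purchase, together with its descendants, forms a Yule process $Y$ of rate $q_i$. We use two standard facts [5, Chapter III]. The variable $Y(s)$ is geometric with mean $e^{q_is}$. For $q_i>0$, the martingale $e^{-q_is}Y(s)$ is uniformly integrable and its limit is exponential with mean 1.

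To run a policy, let the exposure of $i$ increase at speed $v_{\sigma_i}$ in *time* $t$, and consult the policy after each trial. By memorylessness, the sequence of trials has the law described in Section 2. Unless stated otherwise, the last ranking is kept after the $T$-th trial. A rule that changes the ranking at prescribed times also defines a randomized policy: it draws the time of the next trial itself and displays the ranking in force at that time.

### Proof of Lemma 4.1

Put $b_i=a_{i,k_0}$, and let $m$ be the outer minimum on the right-hand side. Decrease the $r_i$ so that the numbers $g_i=(1+r_i)^h$ satisfy $g_i\le B+1$ and $\sum_ib_i(g_i-1)=m$.

Count steps from $k_0$. Let $\tau$ be the step at which the number of new purchases reaches $B$, or $h$ if there is none. Until $\tau$, mark purchases at random so that a marked purchase of $i$ has conditional probability exactly $r_i(b_i+y_i)$, where $y_i$ counts the marked purchases of $i$ so far. This is possible because $b_i+y_i\le a_i$. Then
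$$Z_k=\sum_i\big[(b_i+y_{i,k})(1+r_i)^{h-k}-b_i\big],$$
stopped at $\tau$, is a nonnegative martingale with $Z_0=m$.

At most one purchase occurs per step, and $\mathbb E[b_i+y_{i,k};\,k<\tau]\le b_i(1+r_i)^k$. Therefore
$$\operatorname{Var}Z_\tau\le\sum_i\sum_{k<h}r_ib_i(1+r_i)^{k+2(h-k-1)}\le\sum_ib_ig_i(g_i-1)\le2Bm .$$
Since $m\le B$, we get $\mathbb EZ_\tau^2\le3Bm$.

Either $N\ge B$, or $\tau=h$ and $Z_\tau=\sum_iy_{i,h}\le N$. In both cases $\min\{B,N\}\ge\min\{B,Z_\tau\}$. The inequality $\min\{B,z\}\ge2z/3-z^2/(9B)$, valid for $z\ge0$, now gives $\mathbb E\min\{B,N\}\ge m/3$. ∎

### Proof of Lemma 4.2

We may assume that some product of $H$ has positive quality. Let $\zeta$ be the smallest exposure at which a product of $H$ has a seed. It is exponential, so $f(s)=\Pr(\zeta<s)$ is concave with $f(0)=0$.

Let $N(s)$ count, when all exposures equal $s$, the trials of products outside $H$ and the unsuccessful trials generated by the initial appeals of $H$. This process is independent of $\zeta$. Let $s_k$ be its $k$-th jump point, possibly infinite.

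Under any policy, the first purchase in $H$ occurs at a time in $[\zeta/\alpha,\zeta]$, when all exposures lie in $[\zeta/\alpha,\alpha\zeta]$. The number of earlier trials is thus between $N(\zeta/\alpha)$ and $N(\alpha\zeta)$. Hence the probability of a purchase in $H$ within $k$ steps lies between $\mathbb Ef(s_k/\alpha)$ and $\mathbb Ef(\alpha s_k)$.

Given the sequence of outcomes counted by $N$, the gaps between its jumps are independent exponentials with nondecreasing rates. So $s_{2k}-s_k$ is stochastically smaller than $s_k$. By subadditivity and concavity of $f$,
$$\mathbb Ef(\alpha s_{2k})\le2\,\mathbb Ef(\alpha s_k)\le2\alpha^2\,\mathbb Ef(s_k/\alpha).$$
Take $k=\lceil T/2\rceil$. ∎

### Proof of Lemma 4.3

(a) Let $B=\max\{1,M\}$. If $D<B$ then $D\le M$, so by (1) Lemma 4.1 applies from the start with $r_i=q_i/(2\alpha M)$. The claim follows from $(1+r_i)^T-1\ge x_i/(2\alpha)$ and $\sum_iA_i\le B$.

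(b) For $0\le x\le X$ we have $e^{\alpha x}-1\le e^{\alpha X}\min\{1,x\}$, so (2) and (a) give the first bound. By Lemma 4.2, the optimal policy sells something with probability at most $2\alpha^2U$. After its first sale, it sells at most $XM$ of the products in question in expectation. This gives the second bound.

(c) Split the products with $x_i\ge6\alpha L$ into classes. The class $H_0$ has $q_iT<2$, and for $1\le j\le L$ the class $H_j$ has $2^j\le q_iT<2^{j+1}$. Let $P_j$ be the probability that the given policy sells a product of $H_j$ within $k_0=\lceil T/2\rceil$ steps. As in (b),
$$U^*(H_j)\le2\alpha^2(1+2^{j+1})P_j .$$

Put $B_j=2^j/(12\alpha L)$. We claim that $\Pr(D_T\ge B_j/6)\ge P_j/6$ under the given policy. Condition on a history of $k_0$ steps in which some $i\in H_j$ was purchased. If $D_{k_0}\ge B_j$, there is nothing to prove. Otherwise $B_j>1$, and while fewer than $B_j$ new purchases have been made,
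$$M+D\le M+2B_j\le\frac{q_iT}{3\alpha L}.$$
By (1), Lemma 4.1 applies with $h=\lfloor T/2\rfloor$, $r_i=3L/T\le1$, and all other rates zero. We have $a_{i,k_0}\ge1$ and $(1+r_i)^h\ge2^{r_ih}\ge T\ge B_j+1$. Hence $\mathbb E\min\{B_j,N\}\ge B_j/3$, so $N\ge B_j/6$ with probability at least $1/6$. This proves the claim.

Finally, $\sum_j2^j\mathbf 1\{D_T\ge B_j/6\}\le144\alpha LD_T$. Taking expectations gives $\sum_j2^jP_j\le CLU$. ∎

### Proof of Theorem 4.4

Write $U=U(\pi)$, $H=\{i:x_i\ge1\}$, $V=\{i:1\le x_i<6\alpha L\}$, and $B=M/L$. By Lemma 4.3, the products outside $V$ contribute at most $CLU$ to $U^*$. If $B\le1$, Lemma 4.3(b) gives $U^*(V)\le CL^2U$. If $U\ge B/3$, the same follows from (3). So assume $B>1$ and $U<B/3$. Then $A(H)\le2\alpha B$ by Lemma 4.3(a).

*A lower bound on $U$.* We claim that, while $D<B$, each $i\in V$ is purchased with conditional probability at least $r_ia_i$, where
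$$r_i=\frac{\alpha\beta q_i}{M(1+C/L)}.$$

- For an arbitrary policy, this is (1).
- Under Q-rank, only products of $H$ are ranked above $i$. Hence $\sum_jv_{\sigma_j}a_j\le v_{\sigma_i}M+\alpha(A(H)+B)$.
- Under Rand-rank, condition on $w=v_{\sigma_i}$. Every other product then has mean visibility $\bar w=(\sum_pv_p-w)/(n-1)$. By Jensen's inequality, $i$ is tried with probability at least $\mathbb E[w/\bar w]\,a_i/(\alpha a_i+M+B)$. The ratio $w/\bar w$ is convex in $w$ and equals 1 at the mean of $w$, so its expectation is at least 1. Also $a_i\le A(H)+B$.

Since $1\le x_i<6\alpha L$, we have $r_iT\ge\max\{c,\alpha\beta x_i-C\}$ and $r_i^2T\le C$. Thus $(1+r_i)^T-1\ge ce^{\alpha\beta x_i}$. As $U<B/3$, Lemma 4.1 yields
$$U\ge c\sum_{i\in V}A_i\min\{B,e^{\alpha\beta x_i}\}.\tag{4}$$

*Upper bounds on the optimum.* Fix $i\in V$. By (1), it is purchased at all with probability at most $\alpha A_ix_i$. So
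$$U^*(\{i\})\le\alpha A_ix_i(1+x_iM)\le CL^3A_iB.\tag{5}$$

Next put $\gamma=\alpha q_i/M$ and $m_k=\mathbb E[d_{i,k}^\beta]$, under the optimal policy. By (1), the probability of purchasing $i$ is at most $\gamma(A_i+\min\{d_i,M\})$. Since $(d+1)^\beta-d^\beta\le\min\{1,\beta d^{\beta-1}\}$,
$$m_{k+1}\le(1+\beta\gamma)m_k+\gamma A_i,\qquad\text{so}\qquad m_k\le\frac{A_i}{\beta}\big((1+\beta\gamma)^k-1\big).$$
Using $\min\{d,M\}\le M^{1-\beta}d^\beta$ and $M\ge1$, we obtain
$$U^*(\{i\})\le\sum_{k<T}\gamma(A_i+M^{1-\beta}m_k)\le\beta^{-2}M^{1-\beta}A_ie^{\alpha\beta x_i}.\tag{6}$$

Together, (4), (5) and (6) give $U^*(V)\le C(L^3+M^{1-\beta})U$. This suffices when $M\le2\alpha T/\ln T$. Otherwise $e^{\alpha x_i}\le\sqrt T\le B$ for all $i$, and (2) and (4) give $U^*(V)\le CT^{(1-\beta)/2}U$, which also suffices. ∎

### Proof of Theorem 4.5

Define $b$ by $T=b\ln b+9b$, so that $b=\Theta(T/L)$ and $e^{T/b}=e^9b$. This proof and the next use the following fact.

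(∗) *A counter that starts at 1, and moves from $j$ to $j+1$ with conditional probability at least $j/(j+b)$ at each step, makes at least $b$ moves within $b\ln b+6b$ steps with probability at least $2/3$.*

Indeed, the number of steps needed is dominated by a sum of independent geometric variables with means $1+b/j$, for $1\le j\le\lceil b\rceil$. This sum has mean at most $b\ln b+3b$ and variance at most $3b^2$, and Chebyshev's inequality applies.

Take $v=(\alpha,1,\dots,1)$. The market has $m=\lceil b\rceil$ good products, each of quality 1 and appeal $1/m$. It also has one bad product, of quality 0 and appeal $\alpha b$.

Fix any sequence of rankings, and let $f_i$ be the fraction of steps in which the good product $i$ is on top. The denominator of $p_i$ is at least $\alpha b$, so by convexity
$$\mathbb E\,a_{i,T}\le\frac1m\exp\Big(\frac{(1+(\alpha-1)f_i)T}{\alpha b}\Big)\le\frac1m\big(e^{T/(\alpha b)}+f_ie^{T/b}\big).$$
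Since $\sum_if_i\le1$, every non-adaptive policy has value at most $Cb^{1/\alpha}$.

Now start with a good product on top, and move the first product purchased to the top permanently. A purchase occurs within $b$ steps with probability at least $c$. Afterwards, consider the steps at which the promoted product or the bad product is tried. At such a step, the promoted product is chosen with probability at least $j/(j+b)$ if it has $j$ purchases. All other steps are purchases. Hence either there are at least $b$ of those, or at least $T-2b$ steps of the first kind take place and (∗) applies. It follows that $U^*\ge cb$.

This proves the lower bound. The matching upper bound is Theorem 4.4. ∎

### Proof of Theorem 4.6

With the same $b$, put $G=b^{1/\alpha^2}$ and $\kappa=2\alpha^2/(\alpha-1)$. Take
$$v=(\alpha,1,1),\qquad A=\Big(1,\ \alpha b-\frac{2b}L,\ \frac bL\Big),\qquad q=(1,\epsilon,0),\qquad\epsilon=\frac{\kappa G}{A_3}.$$
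Under every policy, $\mathbb E\,d_{2,T}\le\epsilon T\le CGL^2$.

*The quality ranking.* While $d_2\le b/L$, we have $a_2+a_3\le\alpha b$, so product 1 is purchased with probability at least $a_1/(a_1+b)$. By Markov's inequality, $\Pr(d_{2,T}>b/L)\to0$. Hence (∗) gives $U(\text{Q-rank})\ge b/2$.

*The performance ranking.* For any ranking,
$$\epsilon-\sum_ip_iq_i=\frac{v_{\sigma_3}\kappa G-v_{\sigma_1}(1-\epsilon)a_1}{\sum_jv_{\sigma_j}a_j}.$$
With product 2 on top, this is at most $\kappa G/(\alpha a_2)$. With another product on top and $a_1\le G$, it is at least
$$\frac{(\kappa-\alpha)G}{a_2+\alpha(G+A_3)}=(1-o(1))\frac{(\kappa-\alpha)G}{a_2}.$$
Since $\kappa-\alpha>\kappa/\alpha$, P-rank puts product 2 on top whenever $a_1\le G$.

*The popularity ranking.* Let $k_0=\lceil b\rceil$ and $\mathcal E=\{a_{1,k_0}\le G,\ d_{2,k_0}\le G\}$. While $a_1\le G$, product 2 is purchased with probability at least $\epsilon/2$ under any ranking. Since $\epsilon k_0\ge\kappa GL$, a Chernoff bound gives $\Pr(\mathcal E)\le e^{-cGL}\le1/T$ for any policy. Outside $\mathcal E$, D-rank keeps product 2 on top after step $k_0$ for as long as $a_1\le G$.

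*Sales of product 1 under both policies.* Put $r=1/(\alpha A_2)$ and $m=\lceil\alpha^2\rceil$, and note that $rT=\ln G+O(1)$. Product 1 is purchased with probability at most $mra_1$ under any ranking, and at most $ra_1$ when product 2 is on top.

Let $\psi(a)=a(a+1)\cdots(a+m-1)$, so that $\psi(a+1)-\psi(a)=m\psi(a)/a$. Then
$$\mathbb E\,\psi(a_{1,k_0})\le m!\,(1+m^2r)^{k_0}\le C.$$
Let $\tau$ be the first $k\ge k_0$ with $a_{1,k}>G$, or $T$ if there is none. Outside $\mathcal E$, the process $\psi(a_{1,k})(1+mr)^{T-k}$ is a supermartingale between $k_0$ and $\tau$. Hence
$$\mathbb E\big[\psi(a_{1,\tau})(1+mr)^{T-\tau};\,\mathcal E^c\big]\le Ce^{mrT}\le CG^m .$$
Given the history up to $\tau$, the mean of $a_{1,T}$ is at most $a_{1,\tau}(1+mr)^{T-\tau}$. If $a_{1,\tau}\le G$ then $\tau=T$, and otherwise $a_{1,\tau}\le G^{1-m}\psi(a_{1,\tau})$. So
$$\mathbb E\,a_{1,T}\le G+CG+(T+1)\Pr(\mathcal E)\le CG.$$
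Both policies therefore have value at most $CGL^2$, and the ratio is at least $cb/(GL^2)$. ∎

### Proof of Lemma 4.7

We use the notation of Section 3, in which the set in the statement is $V$. Write $U=U(\pi_X)$. If $X<12\alpha$ or $M<1$, the claim follows from Lemma 4.3(b). If $U\ge M/(400\alpha^2)$, it follows from (3). Assume that none of these holds.

By Lemma 4.3(a), $A(H)\le6\alpha U\le M/2$. With $t^*=T/S$, we therefore have
$$M/2\le S\le\alpha M,\qquad X/\alpha\le\theta t^*\le2X .$$
For $w\in[0,\infty)^V$ and $z\ge0$, define
$$F(w)=\max_\sigma\sum_{i\in V}w_i\exp(q_iv_{\sigma_i}t^*),\qquad\phi(z)=M\min\{X,\ln(1+z/M)\}.$$
The maximum is over all rankings. It is attained with $V$ in the top positions, so the reordering made by $\pi_X$ attains $F(d)$. We bound the optimal policy from above and $\pi_X$ from below in terms of $\phi\circ F$, and then compare the two bounds.

*Step 1: the optimal policy.* To a seed of product $i$ with Yule process $Y$, attach the mark $\xi=\sup_se^{-q_is}Y(s)$. The marks are independent of one another and of the exposures at which the seeds appear. Doob's maximal inequality, applied to $\exp(e^{-q_is}Y(s)/2)$, gives
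$$\Pr(\xi>z)\le2e^{-z/2}.\tag{7}$$
Let $W_i$ be the sum of $\xi e^{-q_is}$ over the seeds of $i$ that appear at exposures $s\le\alpha t^*$. At any exposure $s\le\alpha t^*$, the branching process of $i$ has at most $W_ie^{q_is}$ individuals. We show that
$$U^*(V)\le C\,\mathbb E\,\phi(F(W)).\tag{8}$$

Consider a step of the optimal policy, with ranking $\sigma$. Put $\lambda_i=q_iv_{\sigma_i}a_i$ and $\Lambda=\sum_{i\in V}\lambda_i$. By the rearrangement inequality, $J$ contributes at least $S$ to the denominator of $p_i$. So $i\in V$ is purchased with probability at most
$$\frac{\lambda_i}{S+\Lambda}\le\frac{\lambda_i}{\Lambda}\big(1-e^{-\Lambda/S}\big).$$

This permits a coupling in which every step has the same duration. At each step, run the branching processes of $V$ for time $1/S$ at speeds $v_{\sigma_i}$. Look only at seeds and at children of previously *accepted* individuals. The right-hand side above is the probability that such a birth occurs and that the first one belongs to product $i$. Accept that birth, as the purchase of this step, with the probability needed to obtain the correct law. If no birth is accepted, draw the outcome of the step from its conditional law given no purchase in $V$.

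In this coupling all purchases in $V$ are individuals of the branching processes, and the exposure $s_{i,k}$ grows by $v_{\sigma_i}/S$ per step. The final exposure $s_{i,T}$ is the average of $v_{\sigma_i}t^*$ over the $T$ rankings used. By convexity, $\sum_iW_ie^{q_is_{i,T}}\le F(W)$. Also $s_{i,k}\le s_{i,T}-(T-k)/S$. The number $D_k^V$ of purchases in $V$ thus satisfies
$$D_k^V\le F(W)\,e^{-\theta(T-k)/S}\qquad(k\le T).$$
Let $\tau$ be the first step with $D^V_k\ge M$, or $T$ if there is none. Then
$$D^V_\tau\le\min\{2M,F(W)\},\qquad\theta(T-\tau)\le\min\{XM,\ S\ln(1+F(W)/M)\}.$$
Both bounds are at most $C\phi(F(W))$. Each step after $\tau$ yields a purchase in $V$ with probability at most $2\theta$. This proves (8).

*Step 2: the policy $\pi_X$.* Put $\delta=96\alpha XU/M$ and $f(w)=\phi(e^{-2\alpha\delta}F(w))$. Let $\Pi=(\Pi_i)_{i\in V}$ consist of independent Poisson variables with means $A_i$. We show that
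$$\mathbb Ef(\Pi)\le CU.\tag{9}$$

In continuous time, the coin tosses of $\pi_X$ amount to reordering at an independent exponential time $t_0$ of rate $\theta$. Run this rule for all $t\ge0$, even after the $T$-th trial. The positions of $J$ never change, so $J$ evolves independently of $H$ and $t_0$.

Let $D(t)$ count all purchases up to time $t$, and let $N_J(t)$ count the trials of $J$. Let $\Gamma$ be $D_T$ plus $\theta$ times the number of trials of $H$ among the first $T$ trials. Each such trial succeeds with probability at least $\theta$, so $\mathbb E\Gamma\le2U$. For every $t$,
$$\Gamma\ge\min\{D(t),\ \theta(T-N_J(t))\}.\tag{10}$$
Indeed, if at most $T$ trials have occurred by time $t$, then $D_T\ge D(t)$. Otherwise, at most $N_J(t)$ of the first $T$ trials went to $J$.

We first show that $J$ is unlikely to use up the participants early. Put $B=16U$ and
$$t_1=t^*-\frac{\alpha Bt^*+3\sqrt T+B/\theta}{S}.$$
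Since $X\le6\alpha L$ and $T$ is large, $\theta(t^*-t_1)\le\delta+1$. Our assumptions give $\delta\le X/(4\alpha)$ and $X\ge12\alpha$, so $\theta t_1\ge2+X/(2\alpha)$.

Let $\tau_J$ be the time at which the number of purchases in $J$ reaches $B$. Before $\tau_J$, the intensity of $N_J$ is at most $S+\alpha B$, and $(S+\alpha B)t_1\le T$. Apply the Kolmogorov–Doob inequality to the compensated count. With probability at least $8/9$, we have $N_J(t)\le(S+\alpha B)t+3\sqrt T$ for all $t\le\min\{\tau_J,t_1\}$, and hence
$$T-N_J(t)\ge S(t_1-t)+B/\theta$$
for those $t$. If in addition $\tau_J\le t_1$, then (10) at time $\tau_J$ gives $\Gamma\ge B$, which has probability at most $1/8$. The event
$$\mathcal G=\{T-N_J(t)\ge S(t_1-t)\text{ for all }t\le t_1\}$$
therefore has probability at least $1/2$. It depends only on $J$.

Now condition on a value of $t_0$ with $1\le\theta t_0\le2$, and on the history of $H$ up to $t_0$. Let $d$ be the purchase counts in $V$ at that time, let $\sigma$ be the new ranking, and put $z=e^{-2\alpha\delta}F(d)$. For $y\in[1,X/(2\alpha)]$, set $t=t_1-y/\theta$, so that $t\ge t_0$.

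Let $Z$ be the number of purchases counted in $d$ together with their descendants at time $t$. It is a sum of independent geometric variables, so $\operatorname{Var}Z\le(\mathbb EZ)^2$. Moreover,
$$\mathbb EZ=\sum_{i\in V}d_ie^{q_iv_{\sigma_i}(t-t_0)}\ge F(d)\,e^{-2\alpha\theta(t^*-t+t_0)}\ge e^{-6\alpha}ze^{-2\alpha y}.$$
By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/8$, independently of $\mathcal G$. On $\mathcal G$ we have $\theta(T-N_J(t))\ge My/2$. By (10), the conditional mean of $\Gamma$ is at least
$$c\min\{ze^{-2\alpha y},My\}.$$

If $z\le e^{4\alpha}M$, take $y=1$, and this is at least $cz\ge c\phi(z)$. Otherwise take $y=\min\{X/(2\alpha),\ln(z/M)/(4\alpha)\}$. Then $ze^{-2\alpha y}\ge M\sqrt{z/M}$, and the bound is again at least $c\phi(z)$. In both cases it is at least $cf(d)$.

Finally, $1\le\theta t_0\le2$ has probability $e^{-1}-e^{-2}$. On this event, $d_i$ is at least the number of seeds of $i$ at exposures up to $1/q_i$. These numbers are independent of $t_0$ and have the law of $\Pi$. As $f$ is nondecreasing, (9) follows.

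*Step 3: comparison.* The function $F$ is nondecreasing, subadditive and positively homogeneous. The function $\phi$ is nondecreasing and concave, with $0\le\phi(z)\le z$. Also $q_iv_pt^*\le4\alpha X$ for $i\in V$. Hence $f$ is nondecreasing and subadditive, and
$$f(\lambda w)\le(1+\lambda)f(w)\quad(\lambda\ge0),\qquad f(w)\le e^{4\alpha X}\sum_iw_i .$$

Let $\Pi^{(j)}_i$ count the seeds of $i$ at exposures $s$ with $j\le q_is<j+1$. Each vector $\Pi^{(j)}$ has the law of $\Pi$. Put $K=16\alpha X$, and let $W'$ be the part of $W$ due to seeds with $\xi>K$. Coordinatewise,
$$W\le W'+\sum_{0\le j\le4\alpha X}Ke^{-j}\,\Pi^{(j)}.$$
By (7), $\mathbb EW_i'\le A_i\,\mathbb E[\xi;\xi>K]\le A_i(2K+4)e^{-K/2}$. Thus $\mathbb Ef(W')\le CA(V)\le CU$, and by (9),
$$\mathbb Ef(W)\le CU+\sum_{0\le j\le4\alpha X}(1+Ke^{-j})\,\mathbb Ef(\Pi)\le CXU .$$
For $u\ge0$ we have $\phi(z)\le Mu+\phi(e^{-u}z)$. With (8), this gives
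$$U^*(V)\le C\big(2\alpha\delta M+\mathbb Ef(W)\big)\le CXU.\qquad∎$$

### Proof of Theorem 4.8

By Lemma 4.3, the products with $x_i<1$ or $x_i\ge6\alpha L$ contribute at most $CL\,U(\text{S-rank})$ to $U^*$. Every other product lies in one of the bands of Lemma 4.7. These bands contribute at most
$$C\sum_XX\,U(\pi_X)=C\Big(\sum_XX\Big)U(\text{S-rank}),$$
and $\sum_XX\le12\alpha L$. ∎

### Proof of Theorem 4.9

In this proof, constants may also depend on $R$. Product 1 has quality 1 and appeal 1. There are also $m=2R+2$ poor products, each with quality $\epsilon$ and integer appeal $N$. The visibilities are $(\alpha,\alpha,1,\dots,1)$, so some poor product always has visibility $\alpha$.

Put $\eta=(\alpha-1)/(R+1)$, and fix $\gamma\in(0,1)$ with $(1+\eta)(1-\gamma)>(1+\eta/2)(1+\gamma)$. Define
$$t_\pm=\frac{(1\pm\gamma)\ln T}{\alpha},\qquad s_-=(1+\eta)t_-,\qquad s_+=(1+\eta/2)t_+ .$$
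The ratio $s_-/s_+$ is a constant greater than 1. We can therefore take $\epsilon=z/\ln T$, with a constant $z$ so large that $e^{\epsilon s_-}-1\ge16m(e^{\epsilon s_+}-1)$. Let
$$N=\Big\lfloor\frac{\epsilon T}{8m(e^{\epsilon s_+}-1)}\Big\rfloor=\Theta(T/L).$$
By exposure $s$, a poor product has had $N(e^{\epsilon s}-1)/\epsilon$ trials in expectation. This is at most $T/(8m)$ at $s_+$, and at least $(2-o(1))T$ at $s_-$.

*The optimum.* Keep product 1 on top, and give the second position to each poor product in turn for a time $t_+/m$. At time $t_+$ each poor product has exposure $s_+$. By Markov's inequality, with probability at least $3/4$ they have had at most $T/2$ trials in total. At that time $a_1$ is geometric with mean $T^{1+\gamma}$, so product 1 has had at least $T$ trials with probability $1-o(1)$. When both events occur, at least half of the first $T$ participants buy product 1. Hence $U^*\ge T/4$.

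*At most $R$ reorderings.* By time $t_-$, one ranking has been in force for a time at least $t_-/(R+1)$. Some poor product therefore has exposure at least $s_-$.

The number of trials of a given poor product at exposure $s_-$ is a sum of $N$ independent copies of the corresponding number for appeal 1. Each copy has second moment $O(L^2)$, because $s_-=O(L)$ and its intensity is bounded by a geometric variable with constant mean $e^{\epsilon s_-}$. The sum thus has variance $O(TL)$. By Chebyshev's inequality, with probability $1-O(L/T)$ every poor product has at least $T$ trials by exposure $s_-$.

On this event, all $T$ participants arrive by time $t_-$, when the exposure of product 1 is at most $\alpha t_-$. The expected number of purchases of product 1 by that exposure is at most $T^{1-\gamma}$. The poor products yield at most $\epsilon T$ purchases in expectation. Therefore
$$U(\pi)\le\epsilon T+T^{1-\gamma}+O(L)=O(T/L).\qquad∎$$
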